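# Robust Control of Uncertain Dynamical Systems with Polynomial Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the worst-case control of a non-linear system whose dynamics depend on $p$ unknown constant parameters. Such ambiguity is not rectangular, and the known general solutions carry either the whole history or a belief over exponentially many models. We prove that polynomial memory suffices. Suppose that the parameters enter the dynamics linearly and the noise has any log-concave density, or that the transition kernel is affine in the parameters. Then every policy can be imitated within $\varepsilon$, on all models at once, by a policy that stores $\tilde O(p^4/\varepsilon^2)$ past transitions and about as many short vectors. This bound is polylogarithmic in the horizon and holds for arbitrary state spaces and arbitrary shapes of the ambiguity set. It yields an approximate robust Bellman equation, and a planner that is singly exponential in $p$ and quasi-polynomial in the horizon. We also show that $\Omega(p^2)$ bits are necessary, and that neither linearity nor log-concavity can simply be dropped.

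## 1 Introduction

Consider a Markov Decision Process (MDP) with a standard Borel state space $\mathcal S$, a finite action space $\mathcal A$, an initial state $s_0$, a reward $r(s,a)\in[0,1]$ and a discount factor $\gamma\in[0,1)$. Its transition kernel $T_\theta$ depends on an unknown constant parameter $\theta$, which lies in an *ambiguity set* $\Theta\subset\mathbb R^p$. The normalized value of a policy and the robust value are

$$
v_\theta(\pi)=(1-\gamma)\,\mathbb E^\pi_\theta\sum_{t\ge0}\gamma^t r(s_t,a_t),\qquad v^r=\sup_\pi\inf_{\theta\in\Theta}v_\theta(\pi).\tag{1}
$$

Policies may be randomized and history-dependent, so they can learn about $\theta$ while they act. For an accuracy $\varepsilon\in(0,1/2]$, only the first $H=\lceil\log(1/\varepsilon)/(1-\gamma)\rceil$ steps matter.

Dynamic programming solves (1) when the ambiguity is rectangular, that is, independent across states (Iyengar, 2005; Wiesemann et al., 2013). On the original state space, this is essentially the only case in which it applies (Grand-Clément et al., 2024). A physical parameter is shared by all states and breaks rectangularity. Leurent et al. (2019) raised the problem of solving (1) for non-linear systems with continuous states in spite of this obstacle. They optimized action sequences against finitely many deterministic models, and used a conservative interval relaxation for continuous $\Theta$. Leurent et al. (2020) added online estimation for linearly parametrized systems. Neither method approximates the closed-loop optimum (1) to arbitrary accuracy.

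A Bellman equation can be recovered by enlarging the state. The robust value is the Bayesian value under a least favourable prior (Bordais and Raskin, 2026; see also arXiv:2612.16353), which leads to the dual control problem of Feldbaum (1960). The enlarged state then contains either a history of $H$ transitions or a posterior over $\exp(\tilde O(p))$ discretized models. Planning is accordingly exponential in $H$ or doubly exponential in $p$. Exponential families, such as linear models with Gaussian noise, escape this alternative because they have exact sufficient statistics. Bounded uniform noise and Laplace noise are not of this kind.

Existing approximations do not fill the gap. Subramanian et al. (2022) bound the loss caused by a given compression of the history, and leave open how small it can be. Golowich et al. (2023) require observations that separate all beliefs. Hayashi and Tan (2018) treat independent samples from regular families, asymptotically. Likelihood coresets (Huggins et al., 2016) control the relative error of a log-likelihood that grows with $H$, whereas control needs a small additive error. Polynomial statistics (Huggins et al., 2017) need smoothness, and have about $p^k$ coefficients at degree $k$.

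We show that an enlarged state of size $\mathrm{poly}(p,\log H,1/\varepsilon)$ exists for a broad class of non-linear systems, without any excitation, stability or smoothness condition. To our knowledge, no such bound was known for this class. Section 2 constructs a filter that compresses the likelihood in closed loop. Section 3 derives the main theorem and a planner from it. Section 4 gives lower bounds.

Several ingredients are borrowed. The filter combines control variates for subsampled likelihoods (Bardenet et al., 2017) with sensitivity sampling (Langberg and Schulman, 2010), which Kong et al. (2021) used online in reinforcement learning. Its analysis uses the usual square-root likelihood bound (e.g. Zhang, 2006). The central estimate is a non-quadratic version of the elliptical potential lemma (Abbasi-Yadkori et al., 2011). It averages under a Gibbs measure, as Jambulapati et al. (2023) do to sparsify sums of norms.

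## 2 Likelihood compression

All maps are measurable. The letter $C$ denotes absolute constants, and $\tilde O$ hides powers of logarithms of the problem parameters.

**Assumption 1 (Structure).** *The set $\Theta$ has diameter at most $1$. For some $L\ge1$, each pair $(s,a)$ is of one of two types.*

- *(a) The next state is $s'=F(s,a,\Phi\theta+\omega)$. Here $\Phi=\Phi(s,a)$ is an $m\times p$ matrix, $F(s,a,\cdot)$ is injective, and $\omega$ has a log-concave density $g=g_{s,a}$ on $\mathbb R^m$. Moreover, $\|g-g(\cdot-\Phi v)\|_1\le L\|v\|$ for all $v\in\mathbb R^p$.*
- *(b) The kernel is $T_\theta(\cdot\mid s,a)=\nu_0+\sum_i\theta_i\nu_i$, for finite signed measures $\nu_i$ that depend on $(s,a)$. Moreover, $\|\sum_iv_i\nu_i\|_1\le L\|v\|$ for all $v\in\mathbb R^p$.*

Type (a) includes $s'=f(s,a)+\Phi(s,a)\theta+\omega$ with arbitrary non-linear $f$ and bounded $\Phi$. It also includes the time-discretized car-following and linearized lane-keeping laws of Leurent et al. (2019), once actuation noise is added. For Gaussian noise of deviation $\sigma$, or uniform noise on $[-\sigma,\sigma]^m$, any $L\ge\sqrt m\sup\|\Phi\|/\sigma$ works. Type (b) covers linear mixture MDPs, including those with vanishing transition probabilities. The set $\Theta$ may be finite, non-convex or disconnected. The constant $L$ will appear only through

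$$\Lambda=\log(3pHL/\varepsilon).$$

**Definition.** Let $\Theta_0\subset\Theta$ be a maximal $\varepsilon/(HL)$-separated set. Its size $M$ satisfies $\log M\le p\Lambda$. The **reference kernel** $\bar T$ is the average of the kernels $T_\theta$, $\theta\in\Theta_0$. For a transition $y=(s,a,s')$, let $\ell_\theta(y)\in[0,M]$ be the density of $T_\theta(\cdot\mid s,a)$ with respect to $\bar T(\cdot\mid s,a)$, evaluated at $s'$. The **likelihood** at time $t$ is $\mathcal L_t(\theta)=\prod_{u<t}\ell_\theta(y_u)$.

**Definition.** For non-empty $U\subset\Theta_0$, write $\|\cdot\|_U$ and $\operatorname{osc}_U$ for the maximum norm and the oscillation over $U$. The squared Hellinger distance and the **width** of $U$ are

$$
h^2_{s,a}(\theta,\theta')=1-\int\sqrt{\ell_\theta\ell_{\theta'}}\;d\bar T(\cdot\mid s,a),\qquad D_{s,a}(U)=\max_{\theta,\theta'\in U}h^2_{s,a}(\theta,\theta').
$$

The **defect** of a transition on $U$ is

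$$
\Delta(y,U)=\min\Big\{1,\ \min_{\lambda\text{ affine}}\|\log\ell_\cdot(y)-\lambda\|_U+\big(\operatorname{osc}_U\log\ell_\cdot(y)\big)^2\Big\},
$$

with $\Delta=1$ if $\ell_\cdot(y)$ vanishes somewhere on $U$. These quantities do not depend on the choice of dominating measure.

The following lemma says that log-likelihoods are almost affine on the models that remain plausible. The total defect along any trajectory is only logarithmic in its length.

**Lemma 1 (Total defect).** *Let $\theta^*\in\Theta_0$, $\beta\ge1$ and $n\le H$. Let $(s_t,a_t,U_t)_{t<n}$ be any sequence such that $\theta^*\in U_t\subset\Theta_0$ and*

$$\sum_{u<t}h^2_{s_u,a_u}(\theta,\theta^*)\le\beta\qquad\text{for all }\theta\in U_t.\tag{2}$$

*Then*

$$\sum_{t<n}\Big(D_{s_t,a_t}(U_t)+\mathbb E_{s'\sim T_{\theta^*}(\cdot\mid s_t,a_t)}\,\Delta\big((s_t,a_t,s'),U_t\big)\Big)\le C\beta p\Lambda .$$

*Proof.* Convexity bounds a maximum over $U_t$ by an average under a Gibbs measure, and these averages telescope. See Appendix A.1. ∎

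**Definition.** For each $U$, fix a simplex with vertices in $U$ that has maximal volume in the affine hull of $U$. By Cramer's rule, all points of $U$ have barycentric coordinates in $[-1,1]$. Let $\mathcal G(U)$ be the additive group of affine functions on $U$ whose values at these vertices are multiples of $1/((p+1)H)$. Every affine function is within $1/H$ of $\mathcal G(U)$ in the norm $\|\cdot\|_U$. The finite **dictionary** is

$$\mathcal G_0(U)=\{\lambda\in\mathcal G(U):\|\lambda\|_U\le\log(MH)+3\}.$$

A sum of at most $H$ dictionary elements is described by at most $p+1$ integers of $O(\Lambda)$ bits.

With a sufficiently large absolute constant $C_0$, set

$$
\delta=\frac{\varepsilon^2}{2M^2},\quad \beta=\log\frac{2M^2H}{\varepsilon^3},\quad \Gamma=C_0\beta p\Lambda,\quad K=\frac{\Gamma}{\varepsilon^2},\quad N=\Big\lceil2K\Gamma+\log\frac1\varepsilon\Big\rceil=O\Big(\frac{p^4\Lambda^4}{\varepsilon^2}\Big).
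$$

> **Algorithm 1: Likelihood Filter**
>
> The memory is a list $z=(\alpha_0,y^1,\alpha_1,\dots,y^j,\alpha_j)$ of affine functions and stored transitions. It encodes an active set $U$ and an estimate $\hat{\mathcal L}$ of the likelihood. Initially $z=(0)$, $U=\Theta_0$ and $\hat{\mathcal L}\equiv1$. On observing $y=(s,a,s')$:
>
> 1. Choose $\lambda\in\mathcal G_0(U)$ to minimize $\|\rho\|_U$, where $\rho(\theta)=\ell_\theta(y)e^{-\lambda(\theta)}-1$. Break ties in a fixed order.
> 2. Set $q=\min\{1,\,K\|\rho\|_U+D_{s,a}(U)\}$ and draw $\xi\sim\mathrm{Bernoulli}(q)$.
> 3. If $\xi=0$, add $\lambda$ to $\alpha_j$ and multiply $\hat{\mathcal L}$ by $e^\lambda$ on $U$.
> 4. If $\xi=1$, append $(y,0)$ to $z$ and multiply $\hat{\mathcal L}$ by $e^\lambda(1+\rho/q)$ on $U$. Then remove from $U$ every $\theta$ with $\hat{\mathcal L}(\theta)<\delta\max_U\hat{\mathcal L}$, and set $\hat{\mathcal L}=0$ outside $U$.
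> 5. If more than $N$ transitions are stored, move to an absorbing memory state with $\hat{\mathcal L}\equiv0$.

Replaying the list $z$ recovers the successive active sets and all the factors. Hence $U$ and $\hat{\mathcal L}$ need not be stored, and we write $\hat{\mathcal L}_z$. The factors are non-negative, because either $q=1$ or $|\rho|\le q/K$. They are also unbiased: with the convention $0/0=0$,

$$\mathbb E_\xi\big[e^{\lambda(\theta)}(1+\xi\rho(\theta)/q)\big]=\ell_\theta(y)\qquad\text{for }\theta\in U.\tag{3}$$

**Remark 1 (On the affine part).** Subsampling alone would fail. If each of $H$ observations moves the log-likelihood by about $H^{-1/2}$, then discarding half of them causes a constant error. The filter adds up these first-order terms, and subsamples only what remains.

**Lemma 2 (Accuracy in closed loop).** *For every $\theta\in\Theta_0$, every $t\le H$ and every policy $\pi$, including one that reads the memory of the filter, the ratio $W_t=\hat{\mathcal L}_{z_t}(\theta)/\mathcal L_t(\theta)$ satisfies*

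$$\mathbb E^\pi_\theta W_t\le1\qquad\text{and}\qquad\mathbb E^\pi_\theta|W_t-1|\le C\varepsilon .$$

*Proof.* With high probability the active sets satisfy (2). Lemma 1 then bounds both the sampling variance and the number of stored transitions. See Appendix A.2. ∎

## 3 Robust dynamic programming

**Definition.** The **reference MDP** has state $(s,z)$. The next state $s'$ is drawn from $\bar T(\cdot\mid s,a)$, and $z'$ is produced by Algorithm 1. This MDP contains no unknown parameter. Writing $\bar{\mathbb E}$ for its expectations, we define the **surrogate value** of a model $\theta\in\Theta_0$ by

$$\hat v_\theta(\pi)=(1-\gamma)\sum_{t<H}\gamma^t\,\bar{\mathbb E}^\pi\big[\hat{\mathcal L}_{z_t}(\theta)\,r(s_t,a_t)\big].$$

For a probability vector $\mu$ on $\Theta_0$, let $J^\mu_H=0$ and

$$
J^\mu_t(s,z)=\max_{a\in\mathcal A}\Big\{(1-\gamma)\,r(s,a)\sum_\theta\mu(\theta)\hat{\mathcal L}_z(\theta)+\gamma\,\bar{\mathbb E}\big[J^\mu_{t+1}(s',z')\mid s,z,a\big]\Big\}.\tag{4}
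$$

**Theorem 1 (Polynomial memory).** *Under Assumption 1, the memory $z_t$ consists of at most $N=O(p^4\Lambda^4/\varepsilon^2)$ transitions and $(p+1)(N+1)$ integers of $O(\Lambda)$ bits. For every policy $\pi$, there is a policy $\pi'$ that draws $a_t$ from $(t,s_t,z_t)$ alone and satisfies*

$$|v_\theta(\pi')-v_\theta(\pi)|\le C\varepsilon\qquad\text{for all }\theta\in\Theta\text{ and all rewards }r.$$

*Moreover, the Bellman equation (4) determines the robust value:*

$$\Big|v^r-\min_\mu J_0^\mu(s_0,z_0)\Big|\le C\varepsilon .$$

*Proof.* Lemma 2 moves the uncertainty from the dynamics to the rewards of the reference MDP, where Markov policies suffice. See Appendix A.3. ∎

Since $\pi'$ preserves the value on every model, the same memory suffices for minimax regret and for Bayesian dual control under any prior.

> **Algorithm 2: Robust Planning**
>
> Let $\mu_1$ be uniform on $\Theta_0$. For $i=1,\dots,\lceil\varepsilon^{-2}\log(2M)\rceil$:
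>
> 1. Solve (4) for $\mu_i$, and let $\pi_i$ be a greedy policy.
> 2. Set $\mu_{i+1}(\theta)\propto\mu_i(\theta)\exp(-\varepsilon\hat v_\theta(\pi_i))$.
>
> Return the policy that draws $i$ uniformly at time $0$ and then follows $\pi_i$.

We count operations on real numbers, including elementary functions. We assume that $\Theta_0$ is given, and that rewards and transition probabilities to single states or grid cells can be queried.

**Theorem 2 (Planning cost).** *Under Assumption 1, a policy with $\inf_{\theta\in\Theta}v_\theta(\pi)\ge v^r-C\varepsilon$ can be computed at the following costs.*

1. *If $\mathcal S$ is finite, the cost is $\exp O\big(N(p\Lambda+\log|\mathcal S||\mathcal A|)\big)=\exp\tilde O(p^5/\varepsilon^2)$.*
2. *Suppose that $s'=f(s,a)+\Phi(s,a)\theta+\omega$ is of type (a) and that the state stays in $[0,1]^d$. Suppose also that $r$ and $T_\theta$ are $L$-Lipschitz in $s$, the latter in the $L_1$ norm, and that $\|g-g(\cdot-u)\|_1\le L\|u\|$ for all $u$. Then the cost is $\exp\tilde O(dp^5/\varepsilon^2)$.*

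*In each case, the exponent also bounds the number of memory bits of the controller.*

*Proof.* We run Algorithm 2. In the second case, we first check that Lemma 1 survives discretization. See Appendix A.4. ∎

## 4 Lower bounds

A *$b$-bit controller* has a memory with $2^b$ values. It chooses actions from the time, the state and the memory, and it updates the memory after each transition. Both rules may be arbitrary and randomized.

**Theorem 3 (Memory lower bounds).** *In each of the following classes, there are systems with $L\le\mathrm{poly}(H)$ on which every $b$-bit controller with worst-case value at least $v^r-1/10$ obeys the stated bound.*

1. *Under Assumption 1, with $H=O(p)$: $b=\Omega(p^2)$.*
2. *If $\Phi\theta$ may be replaced by a single rectified feature $\max\{0,\Phi\theta-c\}$, with uniform noise: $b=\Omega(H)$, where $H=2^{\Theta(p)}$.*
3. *If the noise density need not be log-concave, with $p=1$: $b=\Omega(H)$.*

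*Proof.* Each system shows many random bits, and only later reveals which of them matters. See Appendix A.5. ∎

The first bound is in the spirit of the quadratic space bounds for streaming regression of Dagan et al. (2019). The other two rule out a memory of $\mathrm{poly}(p,\log H)$ bits once either hypothesis of type (a) is removed.

## 5 Conclusion

For non-linear systems with linearly entering parameters and log-concave noise, and for affine families of kernels, non-rectangular robust control admits an approximate Bellman equation on a state of polynomial size. The resulting planner approaches the closed-loop optimum to any accuracy, at a cost that is singly exponential in the number of parameters.

Some limits remain. The exponent of $p$ is not sharp: in bits, we prove $\Omega(p^2)$ and, for finite state spaces and constant accuracy, $\tilde O(p^5)$. As written, the filter enumerates $\Theta_0$, so its update time is exponential in $p$ although its state is small. Finally, the results do not cover arbitrary non-linear dependence on $\theta$, which Theorem 3 shows to be impossible at this memory size.

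# Supplementary material

## A Detailed proofs

We write $[x]=\min\{1,x\}$ and $x_+=\max\{0,x\}$.

### A.1 Lemma 1

**Step 1: one transition.** Fix $(s,a)$ and draw $y$ under $\theta^*$. We construct a deterministic function $k:\mathbb R^p\to[0,\infty)$ and even convex functions $R_y:\mathbb R^p\to[0,\infty]$ with four properties:

- (i) $k(x+v)+k(x-v)\le2k(x)+2k(v)$ and $k(v)\le L\|v\|$, for all $x,v$.
- (ii) $\frac12h^2(\theta,\theta^*)\le k(\theta-\theta^*)\le8h^2(\theta,\theta^*)$ for $\theta\in\Theta_0$.
- (iii) $\mathbb E\,[R_y(v)]\le Ck(v)$ for all $v$.
- (iv) Almost surely, $\Delta(y,U)\le C\max_{\theta\in U}[R_y(\theta-\theta^*)]$ for all $U\ni\theta^*$.

Since $k\ge0$, property (i) also gives

$$k(2v)\le4k(v),\qquad k(v)\le2k(x+v)+2k(x).\tag{5}$$

*Type (a).* Let $\omega\sim g$ be the realized noise, and set

$$k(v)=\tfrac12\big\|\sqrt g-\sqrt{g(\cdot-\Phi v)}\big\|_2^2,\qquad \varphi(v)=\log g(\omega)-\log g(\omega-\Phi v),$$

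$$R_y(v)=\varphi(v)+\varphi(-v)+\varphi(v)_+^2+\varphi(-v)_+^2 .$$

The function $\varphi$ is convex with $\varphi(0)=0$, so $R_y$ is even, convex and non-negative. Because $F(s,a,\cdot)$ is injective, $h^2(\theta,\theta^*)=k(\theta-\theta^*)$ and $\log(\ell_{\theta^*}/\ell_\theta)=\varphi(\theta-\theta^*)$. The first identity gives (ii).

By Plancherel's theorem, $k$ is a mixture of functions $1-\cos\langle\zeta,\Phi v\rangle$. Each satisfies the first inequality in (i), which reduces to $(1-\cos x)(1-\cos x')\ge0$. The second inequality follows from $(\sqrt x-\sqrt{x'})^2\le|x-x'|$.

For (iii), use $[x]\le3(1-e^{-x/2})$ for $x\ge0$. Since $\{g>0\}$ is convex,

$$\mathbb E\,e^{-(\varphi(v)+\varphi(-v))/2}=\int\sqrt{g(\omega-\Phi v)\,g(\omega+\Phi v)}\,d\omega=1-k(2v)\ge1-4k(v).$$

Also $\mathbb E(1-e^{-\varphi(\pm v)/2})^2\le2k(v)$. Hence $\mathbb E\,[R_y(v)]\le12k(v)+36k(v)$.

For (iv), note that $\omega$ lies almost surely in the interior of $\{g>0\}$. Thus $\varphi$ has a subgradient $\zeta$ at $0$, and

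$$0\le\varphi(v)-\langle\zeta,v\rangle\le\varphi(v)+\varphi(-v)\le R_y(v).$$

Moreover, $\varphi(v)\ge-\varphi(-v)$ gives $\varphi(v)^2\le R_y(v)$. Therefore $\Delta(y,U)\le5\max_{\theta\in U}[R_y(\theta-\theta^*)]$.

*Type (b).* Choose a measure $\nu$ that dominates all the $\nu_i$. Let $c$ and $u_v$ be the densities of $T_{\theta^*}(\cdot\mid s,a)$ and $\sum_iv_i\nu_i$, with $u_v$ linear in $v$. Set

$$k(v)=\int\Big(\sqrt{c^2+u_v^2}-c\Big)d\nu,\qquad R_y(v)=\big(u_v(s')/c(s')\big)^2 .$$

The function $\chi(x)=\sqrt{c^2+x}-c$ is concave and vanishes at $0$. Thus

$$\chi((u+u')^2)+\chi((u-u')^2)\le2\chi(u^2+u'^2)\le2\chi(u^2)+2\chi(u'^2).$$

Together with $\chi(u^2)\le|u|$, this proves (i).

For $u=u_{\theta-\theta^*}$, the integrands of $k$ and of $2h^2$ are

$$\frac{u^2}{\sqrt{c^2+u^2}+c}\qquad\text{and}\qquad\frac{u^2}{(\sqrt c+\sqrt{c+u})^2}.$$

With $\bar c=\max\{c,c+u\}$, the denominators lie in $[\bar c,3\bar c]$ and $[\bar c,4\bar c]$ respectively. This proves (ii). Property (iii) follows from $\min\{c,u_v^2/c\}\le3\chi(u_v^2)$.

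Finally, $\ell_\theta/\ell_{\theta^*}=1+x$, where $x=u/c$ is affine in $\theta$. If $x^2\le1/4$ on $U$, then $|\log(1+x)-x|\le x^2$ and $|\log(1+x)|\le2|x|$, which gives (iv). Otherwise (iv) follows from $\Delta\le1$.

**Step 2: from a maximum to an average.** Let $k_t$ and $R_y$ be the functions attached to $(s_t,a_t)$. Define

$$G_t(x)=\|x\|^2+\frac1\beta\sum_{u<t}k_u(x),\qquad I_t=\int_{\mathbb R^p}e^{-G_t},\qquad\psi_t=\frac{e^{-G_t}}{I_t},\qquad A_t=\int[k_t]\,\psi_t .$$

Let $v\in U_t-\theta^*$. By (2), (ii) and $\|v\|\le1$, we have $G_t(v)\le9$. The function $G_t$ inherits the first inequality in (i), so

$$\psi_t(x+v)\,\psi_t(x-v)\ge e^{-18}\psi_t(x)^2 .$$

Hence one of the values $\psi_t(x\pm v)$ is at least $e^{-9}\psi_t(x)$. The function $m_v(x)=\min\{\psi_t(x),\psi_t(x+v)\}$ therefore satisfies $m_v(x)+m_v(x-v)\ge e^{-9}\psi_t(x)$, and so

$$\int m_v\ge e^{-9}/2 .$$

The point $v$ is the midpoint of $2(x+v)$ and $-2x$. As $R_y$ is even and convex,

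$$[R_y(v)]\le[R_y(2(x+v))]+[R_y(2x)].$$

Integrating against $m_v$ gives

$$[R_y(v)]\le4e^9\int[R_y(2x)]\,\psi_t(x)\,dx .$$

The right side does not depend on $v$, so it bounds the maximum over $U_t-\theta^*$. Take expectations and apply (iv), (iii) and (5). This yields $\mathbb E\,\Delta(y,U_t)\le CA_t$.

Integrating the second inequality of (5), truncated at $1$, against $m_v$ likewise gives $[k_t(v)]\le CA_t$. By (ii) and the triangle inequality for $h$, it follows that $D_{s_t,a_t}(U_t)\le CA_t$.

**Step 3: telescoping.** Since $\beta\ge1$,

$$\frac{I_{t+1}}{I_t}=\int e^{-k_t/\beta}\,\psi_t\le1-\frac{A_t}{2\beta}.$$

Thus $\sum_{t<n}A_t\le2\beta\log(I_0/I_n)$. We have $I_0=\pi^{p/2}$. By (i), $G_n\le2$ on the centred cube of side $1/(\sqrt p\,HL)$, so $I_n\ge e^{-2}(\sqrt p\,HL)^{-p}$. Hence $\sum_{t<n}A_t\le C\beta p\Lambda$. ∎

### A.2 Lemma 2

Call the true model $\theta^*$ and work under $\mathbb P^\pi_{\theta^*}$. For the analysis, continue steps 1–4 of the filter after an overflow, without showing the continuation to the policy. Let $\mathcal F_t$ contain everything up to and including $a_t$. Abbreviate $h_t=h_{s_t,a_t}$ and $D_t=D_{s_t,a_t}(U_t)$, and let $\kappa_t$ be the conditional expectation of $\min\{1,\|\rho_t\|_{U_t}\}$ given $\mathcal F_t$.

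**Step 1: rounding.** Suppose that $\theta^*\in U_t$. The event $\ell_{\theta^*}(y_t)<1/H$ has conditional probability at most $1/H$. Outside it, if $\Delta=\Delta(y_t,U_t)<1$, then $|\log\ell_\theta(y_t)|\le\log(MH)+1$ on $U_t$. Rounding the best affine approximation then gives an element of $\mathcal G_0(U_t)$ within $\Delta+1/H\le2$ of the log-likelihood. Hence $\|\rho_t\|_{U_t}\le4(\Delta+1/H)$, and

$$\kappa_t\le4\,\mathbb E\big(\Delta(y_t,U_t)\mid\mathcal F_t\big)+5/H.\tag{6}$$

**Step 2: a stopping time.** Let $\hat\ell_t(\theta)=e^{\lambda_t(\theta)}(1+\xi_t\rho_t(\theta)/q_t)$ for $\theta\in U_t$, and $\hat\ell_t(\theta)=\ell_\theta(y_t)$ otherwise. Put $\tilde{\mathcal L}_t=\prod_{u<t}\hat\ell_u$. Until an overflow, $\hat{\mathcal L}_{z_t}=\tilde{\mathcal L}_t\mathbf 1_{U_t}$. Define

$$
\tilde W_t=\frac{\tilde{\mathcal L}_t(\theta^*)}{\mathcal L_t(\theta^*)},\qquad X_t(\theta)=\Big(\frac{\tilde{\mathcal L}_t(\theta)}{\mathcal L_t(\theta^*)}\Big)^{1/2}\exp\sum_{u<t}h_u^2(\theta,\theta^*).
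$$

By (3), $\tilde W_t$ is a martingale of mean $1$. Since $W_t\le\tilde W_t$, the first claim follows. By (3) and Jensen's inequality,

$$\mathbb E\Big(\sqrt{\hat\ell_t(\theta)/\ell_{\theta^*}(y_t)}\;\Big|\;\mathcal F_t\Big)\le1-h_t^2(\theta,\theta^*),$$

so each $X_t(\theta)$ is a supermartingale starting at $1$.

Let $\tau$ be the first time $t\le H$ at which one of the following events holds, with $\tau=H$ if there is none.

- (E1) $\tilde W_t<1/2$ or $\tilde W_t>2$.
- (E2) $X_t(\theta)>M/\varepsilon$ for some $\theta\in\Theta_0$.
- (E3) For some $t'<t$, we have $\xi_{t'}=\dots=\xi_{t-1}=0$ and $\sum_{u=t'}^{t-1}D_u>\log(H/\varepsilon)$.

Ville's maximal inequality and a union bound show that (E2) occurs with probability at most $\varepsilon$. The same holds for (E3). Indeed, $q_u\ge D_u$ makes $\prod_{u=t'}^{t-1}(1-\xi_u)e^{D_u}$ a supermartingale for each of the $H$ choices of $t'$.

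**Step 3: the active sets.** Suppose that none of these events has occurred up to and including time $t$. For all $t'\le t$ and all $\theta$,

$$\tilde{\mathcal L}_{t'}(\theta)\le(M/\varepsilon)^2\mathcal L_{t'}(\theta^*)\le\delta^{-1}\tilde{\mathcal L}_{t'}(\theta^*).$$

So $\theta^*$ survives every pruning, and $\theta^*\in U_t$.

Let $t'\le t$ be the last time with $\xi_{t'-1}=1$, or $0$ if there is none. Every $\theta\in U_t=U_{t'}$ satisfies

$$\tilde{\mathcal L}_{t'}(\theta)\ge\delta\tilde{\mathcal L}_{t'}(\theta^*)\ge(\delta/2)\mathcal L_{t'}(\theta^*).$$

As (E2) fails, $\sum_{u<t'}h_u^2(\theta,\theta^*)\le\log(2M^2/\varepsilon^2)$. As (E3) fails, the terms with $t'\le u<t$ add at most $\log(H/\varepsilon)$. This is condition (2).

We can therefore apply Lemma 1 along each trajectory to the times $t<\tau$. With (6) and $C_0$ large enough, we obtain almost surely

$$\sum_{t<\tau}(\kappa_t+D_t)\le\Gamma.\tag{7}$$

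**Step 4: variance and overflow.** Let $t<\tau$ and $\rho=\rho_t(\theta^*)$. Given $\mathcal F_t$ and $y_t$, the ratio $\hat\ell_t(\theta^*)/\ell_{\theta^*}(y_t)$ equals $1$ if $q_t\in\{0,1\}$. Otherwise $|\rho|\le q_t/K\le1/2$, and the ratio has mean $1$ and variance

$$\frac{\rho^2(1-q_t)}{q_t(1+\rho)^2}\le\frac{4|\rho|}{K}.$$

Since $\tilde W_t\le2$ before $\tau$, orthogonality of martingale increments and (7) give

$$\mathbb E(\tilde W_{t\wedge\tau}-1)^2\le16\Gamma/K=16\varepsilon^2\qquad\text{for all }t\le H.\tag{8}$$

By Chebyshev's inequality, (E1) holds at $\tau$ with probability at most $64\varepsilon^2$.

Next, $\mathbb P(\xi_t=1\mid\mathcal F_t)\le K(\kappa_t+D_t)$. Hence $\exp\sum_{u<t}\big(\xi_u-2K(\kappa_u+D_u)\big)$ is a supermartingale. By (7) and the definition of $N$, we have $\sum_{u<\tau}\xi_u>N$ with probability at most $\varepsilon$.

Outside an event of probability $3\varepsilon+64\varepsilon^2$, none of (E1)–(E3) occurs, the memory never overflows, and $\theta^*$ stays active. There $W_t=\tilde W_{t\wedge\tau}$, so (8) gives $\mathbb E(1-W_t)_+\le7\varepsilon+64\varepsilon^2$. Finally, $\mathbb EW_t\le1$ implies $\mathbb E|W_t-1|\le2\,\mathbb E(1-W_t)_+$. ∎

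### A.3 Theorem 1

The memory bound holds by construction.

Fix $\theta\in\Theta_0$ and a policy $\pi$. The joint law of the trajectory and the coins up to time $t$ has density $\mathcal L_t(\theta)$ with respect to their law in the reference MDP. If $\mathcal L_t(\theta)=0$, then $\hat{\mathcal L}_{z_t}(\theta)=0$, because a zero likelihood at an active model forces $q=1$. Hence

$$\hat v_\theta(\pi)=(1-\gamma)\sum_{t<H}\gamma^t\,\mathbb E_\theta^\pi\big(W_t\,r(s_t,a_t)\big).$$

Lemma 2 and $\gamma^H\le\varepsilon$ give, for every policy,

$$0\le\hat v_\theta(\pi)\le1,\qquad|\hat v_\theta(\pi)-v_\theta(\pi)|\le C\varepsilon.\tag{9}$$

Following Derman and Strauch (1966), define

$$\pi'_t(a\mid s,z)=\bar{\mathbb P}^\pi(a_t=a\mid s_t=s,\,z_t=z)$$

for $t<H$, and act arbitrarily afterwards. By induction on $t$, the triple $(s_t,z_t,a_t)$ has the same law under $\pi$ and $\pi'$ in the reference MDP. So $\hat v_\theta(\pi')=\hat v_\theta(\pi)$ for all $\theta\in\Theta_0$ and all rewards. Applying (9) to both policies proves the imitation claim on $\Theta_0$.

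Every $\theta\in\Theta$ is within $\varepsilon/(HL)$ of a point of $\Theta_0$. By Assumption 1, the two kernels are within $\varepsilon/H$ in the $L_1$ norm. The two values of any policy thus differ by at most $2\varepsilon$, which extends the claim to $\Theta$.

Finite-horizon dynamic programming gives $J_0^\mu(s_0,z_0)=\max_\pi\sum_\theta\mu(\theta)\hat v_\theta(\pi)$. The vectors $(\hat v_\theta(\pi))_{\theta\in\Theta_0}$ form a bounded convex set, since policies can be mixed at time $0$. The minimax theorem yields

$$\min_\mu J_0^\mu(s_0,z_0)=\sup_\pi\min_{\theta\in\Theta_0}\hat v_\theta(\pi).$$

By (9) and the previous paragraph, this is within $C\varepsilon$ of $v^r$. ∎

### A.4 Theorem 2

**Finite states.** The payoffs $\hat v_\theta(\pi_i)$ lie between $0$ and $1$. After $n$ rounds, the regret bound for multiplicative weights (Freund and Schapire, 1999) gives

$$\min_\theta\frac1n\sum_i\hat v_\theta(\pi_i)\ge\frac1n\sum_iJ_0^{\mu_i}(s_0,z_0)-\varepsilon-\frac{\log M}{\varepsilon n}.$$

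By Appendix A.3, the returned policy is $C\varepsilon$-optimal.

The memory takes $\exp O\big(N(p\Lambda+\log|\mathcal S||\mathcal A|)\big)$ values. Simplices and dictionary elements can be found by enumeration in time $\exp O(p^2\Lambda)$. Solving (4) and evaluating a policy take time polynomial in these quantities, in $H$ and in $M$.

**Continuous states.** Let $\eta=\varepsilon/(MH^2)$. Partition the cube into cells of side $\sigma=1/\lceil3dL/\eta\rceil$. Define $T'_\theta$ by moving $s$ to the centre of its cell and then averaging the next-state density over each cell. Evaluate rewards at cell centres.

Averaging along one coordinate changes the original density by at most $2L\sigma$ in $L_1$, and averaging operators are $L_1$ contractions. Moving $s$ costs at most $L\sqrt d\,\sigma$. Hence $\|T'_\theta-T_\theta\|_1\le3dL\sigma\le\eta$ at every $(s,a)$, and all values change by $O(\varepsilon)$.

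Under $T'$, the position within a cell is independent uniform noise, which a policy can simulate. So $T'$ is a finite MDP with $\log|\mathcal S|=O(d(p\Lambda+\log d))$. On the fixed set $\Theta_0$, the preceding proofs use Assumption 1 only through Lemma 1. It remains to prove that lemma for $T'$, by comparison with $T$ at the cell centres. Primes denote quantities computed for $T'$.

The triangle inequality for the Hellinger distance gives $h^2\le2h'^2+4\eta$ and $h'^2\le2h^2+4\eta$. Thus (2) for $T'$ implies (2) for $T$ with $2\beta+4$ in place of $\beta$, and $D'\le2D+4\eta$.

Let $f_\theta$ and $f'_\theta$ be the next-state densities, and let $E_\theta=\{|f'_\theta-f_\theta|>f_\theta/(2H)\}$. Then $T_\theta(E_\theta)\le2H\eta$. On $\{\Delta<1\}$, we have $f_{\theta^*}\le3f_\theta$ for all $\theta\in U$. Therefore

$$T_{\theta^*}\Big(\{\Delta<1\}\cap\bigcup_{\theta\in U}E_\theta\Big)\le6MH\eta\le6/H .$$

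On the rest of $\{\Delta<1\}$, every log-density moves by at most $1/H$, so $\Delta'\le\Delta+C/H$. On $\{\Delta=1\}$, we trivially have $\Delta'\le\Delta$. Changing the law of $s'$ costs at most $\eta$. Hence $\mathbb E'\Delta'\le\mathbb E\Delta+C/H$. Summing over at most $H$ steps proves Lemma 1 for $T'$, with a larger absolute constant. ∎

### A.5 Theorem 3

We use the standard information bound for the index problem. Suppose that $B_1,\dots,B_n$ are independent given $Y$, and that $Z$ takes $2^b$ values. Then $\sum_jI(Z;B_j\mid Y)\le b\log2$. By Pinsker's inequality:

> $(\ast)$ On average over $j$, the law of $(Z,B_j,Y)$ is within total variation $\sqrt{b/n}$ of the law with the same conditional marginals in which $Z$ and $B_j$ are independent given $Y$.

In all three systems, a state consists of a finite label and a scalar reading. Labels are drawn in steps that do not depend on $\theta$, which are of type (b). Readings are produced in separate steps. Unless stated otherwise, their noise is uniform between $-1/10$ and $1/10$. We rescale $\Theta$ to diameter $1$, which leaves $L$ polynomial in the size parameter $n$.

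Each system has two phases, with $O(n)$ steps in total. A fixed state separates the phases, and $Z$ denotes the controller's memory at that moment. After the second phase, the controller makes a guess, which a final reading checks. A correct guess leads to an absorbing state with reward $1$, and all other rewards are zero. We choose $1/(1-\gamma)=\Theta(n)$ so that the value lies between $0.99$ and $1$ times the success probability. Thus $H=\Theta(n)$. To bound the worst-case value from above, we draw $\theta$ uniformly.

**1. Quadratic memory.** Let $p=2n$ and $Q=100n$. Let $\theta=(u,e_j)$, where $u\in\{0,\dots,Q-1\}^n$ and $e_j$ is a basis vector of $\mathbb R^n$.

For each $i\le n$, the first phase draws a uniform label $B_i\in\{0,1\}^n$ and shows a noisy reading of $Y_i=u_i+\langle B_i,e_j\rangle$. The second phase shows a noisy reading of $j=\langle(1,\dots,n),e_j\rangle$, draws a uniform index $i$, and asks for $u_i$. With full memory the controller always succeeds, so $v^r\ge0.99$.

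Up to total variation $n/Q$, the vector $Y$ is uniform and independent of $(B,j)$. Under that law, $(Z,B,Y)$ is independent of $(i,j)$, and a correct answer determines $B_{ij}=Y_i-u_i$. Applying $(\ast)$ to the $n^2$ bits $B_{ij}$ bounds the success probability by $0.51+\sqrt{b/n^2}$. Reaching $0.89$ requires $b=\Omega(p^2)$.

**2. A rectified feature.** Choose $2n=2^{\Theta(p)}$ unit vectors $\theta_{j,\sigma}$, for $j\le n$ and $\sigma\in\{0,1\}$, whose pairwise inner products are at most $1/4$ in absolute value. Normalized random sign vectors have this property, by Hoeffding's inequality. A reading of $(\langle\theta_{j,\sigma},\theta\rangle-\frac12)_+$ reveals whether $\theta=\theta_{j,\sigma}$, and nothing else.

For every $j$, the first phase draws a uniform bit $B_j$ and tests $\theta_{j,B_j}$. The second phase reads $(\langle\theta_{j,0}+\theta_{j,1},\theta\rangle-\frac12)_+$ for every $j$. These readings identify the true pair $j$, and their law does not depend on $\sigma$. The controller must guess $\sigma$. With full memory it always succeeds.

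With probability $1/2$, we have $\sigma\ne B_j$. Conditionally on this event, $B$ and $j$ are uniform and independent, and all first-phase readings are pure noise. The controller must then recover $B_j$ from $(Z,j)$. By $(\ast)$, its overall success probability is at most $\frac34+\frac12\sqrt{b/n}$. Reaching $0.89$ requires $b=\Omega(n)$.

**3. Noise that is not log-concave.** Let $\theta=j+n\sigma\in\{0,\dots,2n-1\}$, with $0\le j<n$, and let $Q=100(n+1)$. In both phases a reading is $\theta+\omega$, where $\omega$ is a random integer plus an independent uniform variable on $[0,1)$.

The first phase has $n$ readings. Their integer noise is uniform among the integers in $[0,2nQ)$ that are not multiples of $2n$. The integer parts of the readings modulo $2n$, denoted $x_1,\dots,x_n$, are then independent and uniform among the residues other than $\theta$. The second phase has one reading, with integer noise uniform on $\{0,n,\dots,(Q-1)n\}$. It reveals $j$. Up to total variation $(n+1)/Q=0.01$, everything else in the readings is independent noise.

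The controller must guess $\sigma$. With full memory, it succeeds whenever the other candidate has appeared among the $x_i$, and otherwise it guesses at random. For every $\theta$, its success probability is

$$1-\tfrac12\Big(1-\frac1{2n-1}\Big)^n\ge1-\tfrac12e^{-1/2}>0.69,$$

so $v^r>0.68$.

For the upper bound, let $P_0$ make the $x_i$ independent and uniform on all $2n$ residues. Write $x_i=j_i+nb_i$, and set $Y=(j_i)_{i\le n}$ and $B_j=(b_i)_{i:j_i=j}$. Under $P_0$, the $B_j$ are independent given $Y$.

The law under $\theta$ is $P_0$ conditioned on no $x_i$ being equal to $\theta$. This event has probability $(1-1/(2n))^n\ge1/2$. So the law under $\theta$ has a density at most $2$ with respect to $P_0$. This density is a function of $(Y,B_j)$, and its conditional mean given $Y$ is the same for both values of $\sigma$.

If $Z$ and $B_j$ were independent given $Y$ under $P_0$, the law of $Z$ under $\theta$ would therefore not depend on $\sigma$, and the success probability would be $1/2$. By $(\ast)$, the actual success probability is at most $0.51+2\sqrt{b/n}$. Reaching $0.58$ requires $b=\Omega(n)$. ∎
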